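# Three Stored Vectors Are Necessary and Sufficient for Proximal Row-Stochastic Methods Over Directed Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The FRSD method of Ghaderyan, Aybat, Aguiar and Pereira is designed for smooth consensus optimization over directed graphs. Each agent stores two decision-sized vectors and broadcasts one. Since FRSD descends from a primal-dual proximal algorithm, we ask whether this budget also suffices for private nonsmooth objectives and constraints. We show that proximal FRSD can be tuned to solve all convex problems if and only if the mixing matrix is reversible. On every other network, a linear constant-coefficient method with one broadcast must store three vectors. For almost all weights on any $n$-agent graph other than a tree, this remains true with up to $n-2$ broadcasts per iteration. We give a matching method with three stored vectors and one broadcast. It converges on every strongly connected network, for every proximal step size, with an $O(1/k)$ ergodic rate.

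## 1 Introduction

Consider $n$ agents that communicate over a directed graph and wish to solve

$$\min_{x\in\mathbb R^p}\ \sum_{i=1}^n f_i(x),\tag{1}$$

where the convex function $f_i$ is known only to agent $i$. In estimation and learning, $f_i$ often contains a private constraint or a nonsmooth loss, and is then accessed through its proximal map. When $p\gg n$, two basic costs are the numbers of $p$-vectors that an agent stores and broadcasts.

We first recall what is known for undirected networks. There, PG-EXTRA [2] and NIDS [3] handle private proximal terms with constant step sizes. Sundararajan, Van Scoy and Lessard [4] used transfer functions to show that a class of gossip-based gradient methods needs two states per agent. In operator splitting, Ryu [5] and Malitsky and Tam [6] determined the minimal total memory, which is $n-1$ vectors. Graph-based schemes attaining this bound, such as [7], use their links in both directions.

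For directed networks, the methods we know for private nonsmooth terms pay in other ways. They use diminishing steps [8], increasingly accurate inner consensus loops [9, 10], or finite-time averaging in every iteration [11]. Others require a strongly convex term [12], or Lipschitz objectives and balanced weights [13]. ADMM has been combined with dynamic average consensus [14], for symmetric weights in [15] and for smooth strongly convex objectives on digraphs in [16]. These two works are the closest to our algorithm.

For smooth objectives, the Xi-row method [17] needs only row-stochastic weights. Ghaderyan et al. [1] reduced its two broadcast vectors to one, with two stored vectors. They motivate their method, FRSD, by replacing the dual projection in a Chambolle–Pock iteration with $I-R$, where $R$ is the mixing matrix. The original iteration handles arbitrary proximal terms. We ask whether that ability survives the replacement and, if not, what it costs to restore.

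*Contributions:* Let $M(R,b)$ be the fewest stored vectors with which a linear constant-coefficient method, using $b$ broadcasts per iteration, solves all convex problems (Definitions 1 and 2). Let $\boldsymbol\pi$ be the stationary distribution of $R$. We prove that, for every network,

$$M(R,1)=\begin{cases}1&\text{if }R=\lambda I+(1-\lambda)\mathbf 1\boldsymbol\pi^\top\text{ for some }\lambda,\\ 2&\text{if }R\text{ is reversible and not of this form},\\ 3&\text{if }R\text{ is not reversible.}\end{cases}\tag{2}$$

A single one-way link puts a network in the third case. For almost all weights on any graph other than a tree, we determine the whole trade-off: $M(R,b)=3$ for $1\le b\le n-2$, and $M(R,b)=1$ for $b\ge n-1$. The lower bounds allow coefficients tuned to $R$ and use only strongly convex quadratics on $\mathbb R^4$. The matching method is tuned using only a bound on the mixing rate.

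*Notation:* Local vectors are stacked as $x=(x_1,\dots,x_n)$, and $n\times n$ matrices act on them blockwise. The entries of $\boldsymbol\pi$ are $\pi_i$. We use the inner product $\langle x,y\rangle=\sum_i\pi_ix_i^*y_i$ and its norm $\|\cdot\|$. Thus $J=\mathbf 1\boldsymbol\pi^\top$ is the orthogonal projection onto consensus vectors. We set $W=\ker J$ and $x^\perp=x-Jx$. The symbol $\circ$ denotes the entrywise product.

## 2 Design, Comparison and Analysis of Proximal Methods

The following assumptions hold throughout.

**Assumption 1.** The graph $\mathcal G$ is strongly connected and $n\ge2$. The matrix $R=[r_{ij}]$ is row-stochastic, with $r_{ij}>0$ exactly when $j=i$ or $j$ sends to $i$.

**Assumption 2.** Each $f_i$ is closed, proper and convex. There are $x^\star\in\mathbb R^p$ and $g^\star\in W$ with $\pi_ig_i^\star\in\partial f_i(x^\star)$ for all $i$.

**Remark 1.** The matrix $R$ is *reversible* if $\pi_ir_{ij}=\pi_jr_{ji}$ for all $i,j$, that is, if it is self-adjoint. In all cases $R$ preserves $W$. The product of its adjoint with $R$ is irreducible, stochastic and positive semidefinite, so $\|R|_W\|<1$. We fix a number $\sigma\in(0,1)$ with $\|R|_W\|\le\sigma$.

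### 2.1 The algorithms

Both algorithms contain the step

$$x_i=\operatorname{prox}_{\alpha f_i/\pi_i}(w_i),\qquad\text{equivalently}\qquad x=w-\alpha g,\quad \pi_ig_i\in\partial f_i(x_i),\tag{3}$$

where $\alpha>0$. We abbreviate it as $x=\operatorname{prox}(w)$. As in [1, 17], the agents may replace $\pi_i$ at iteration $k$ by $[R^k]_{ii}$, which they obtain by storing and broadcasting $n$ more scalars. We call this the *online* version.

Replacing the gradient step of FRSD by (3) gives **Prox-FRSD**:

$$x(k+1)=\operatorname{prox}\big(Rx(k)-\alpha y(k)\big),\qquad y(k+1)=y(k)+\beta(I-R)x(k+1),\tag{4}$$

with $\beta>0$ and $y(0)=0$. For symmetric $R$, this is the P-EXTRA recursion of [2].

The three-vector method is a row-stochastic Douglas–Rachford iteration.

> **Algorithm 1 (RSDR).** Choose $\alpha>0$, $c\in(0,2)$ and any $\xi(0)$. Set $u(0)=e(0)=0$. For $k=0,1,\dots$:
>
> 1. $x(k)=\operatorname{prox}\big(\xi(k)-u(k)\big)$
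> 2. $\bar x(k)=R\big(x(k)+e(k)\big)$
> 3. $e(k+1)=\bar x(k)-x(k)$
> 4. $u(k+1)=u(k)+c\big(x(k)-\bar x(k)\big)$
> 5. $\xi(k+1)=\xi(k)+c\big(\bar x(k)-\xi(k)\big)$

Agent $i$ stores $\xi_i,u_i,e_i$ and broadcasts $x_i+e_i$. The vectors $u(k)$ and $e(k)$ remain in $W$. For $R=J$ and $\xi(0)=0$, this is the relaxed form of Spingarn's method [18]. Lines 2 and 3 replace its exact average by the tracker of [14].

### 2.2 Related methods

**Definition 1.** A *$(d,b)$-method* carries $d$ vectors per agent from one iteration to the next. Each iteration performs the same finite sequence of operations:

- one evaluation of (3), whose output is the current estimate;
- at most $b$ multiplications of a stacked vector by $R$;
- any number of linear combinations with constant real coefficients common to all agents.

The coefficients, including $\alpha$, may depend on $R$ in any way.

**Definition 2.** A method is *universal for $R$* if, from the zero state, its estimates converge to a common minimizer of (1), for every $p$ and every problem satisfying Assumption 2. We let $M(R,b)$ be the least $d\ge1$ for which a universal $(d,b)$-method exists.

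Every $(d,b)$-method has the form

$$x=C(R)s-\alpha g,\qquad s^+=A(R)s+B(R)g,$$

where $A,B,C$ are polynomial matrices of sizes $d\times d$, $d\times1$ and $1\times d$. Define

$$\Delta(z,\lambda)=\det\big(zI-A(\lambda)\big),\qquad P(z,\lambda)=\det\begin{bmatrix}zI-A(\lambda)&-B(\lambda)\\-C(\lambda)&\alpha\end{bmatrix}.$$

Both have degree $d$ in $z$, with leading coefficients $1$ and $\alpha$. From the zero state, Cramer's rule relates the $z$-transforms by

$$-\hat g=Y(z)\hat x,\qquad Y(z)=\Delta(z,R)P(z,R)^{-1}.\tag{5}$$

Let $N$ be the residue of $Y(z)|_W$ at $z=1$. Writing $\lambda$ in place of $R$, we have

$$\text{Prox-FRSD:}\quad Y=\frac1\alpha\Big(1-\frac\lambda z\Big)+\frac{\beta(1-\lambda)}{z-1},$$

$$\text{RSDR:}\quad \alpha Y=1+\frac c{z-1}-\frac{c\lambda}{z-\lambda}\Big(1+\frac{z-1}{z-1+c}\Big).\tag{6}$$

Evaluating the gradient of Xi-row at the new iterate gives its proximal version, for which $Y=(z-\lambda)^2/(\alpha z(z-1))$.

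| Method | Stored | Broadcast | $N$ | Universal |
|---|---|---|---|---|
| Prox-FRSD | 2 | 1 | $\beta(I-R)$ | exactly for reversible $R$ |
| Proximal Xi-row | 2 | 2 | $(I-R)^2/\alpha$ | only if $R$ is reversible |
| Douglas–Rachford with finite-time averaging | 1 | up to $n-1$ | $I/\alpha$ | for all $R$ |
| RSDR | 3 | 1 | $(c/\alpha)I$ | for all $R$ |

*Table 1: Numbers of $p$-vectors per agent, and universality under suitable tuning.*

### 2.3 Primal-dual motivation

Informally, $N$ is the dual step-size matrix. If $N$ is self-adjoint and positive definite, it only changes the metric of the dual space. Otherwise it also rotates the dual update, and stiff objectives can turn this rotation into a growing oscillation. RSDR spends its third vector on making $N$ a multiple of the identity.

A related classical fact is that positive-real matrices have Hermitian residues at boundary poles [19]. Positive realness is not available here, because convex functions supply only symmetric Hessians. Lemma 6 derives the symmetry of $N$ directly.

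## 3 Main Results

Lemmas 1–3 give convergence, and Lemmas 4–8 give the lower bounds. The first lemma is a standard quasi-Fejér argument.

**Lemma 1.** Let $w$ be linear in a state $s$ from a finite-dimensional space $\mathcal S$, and let $s^+\in\mathcal S$ be linear in $(s,x)$. Let $\mathcal T$ be the map $s\mapsto s^+$ obtained by setting $x=\operatorname{prox}(w)$. Suppose $\mathcal T$ has a fixed point. Suppose also that a positive definite quadratic form $V$ and a number $\varepsilon_0>0$ satisfy

$$V(s^+)-V(s)+\langle x,w-x\rangle\le-\varepsilon_0V(s^+-s)\quad\text{for all }s,x.\tag{7}$$

Then $s(k)$ converges to a fixed point, and $x(k)$ to the corresponding output. The same holds for the online version.

*Proof.* Write $|s|=\sqrt{V(s)}$ and let $s^\circ$ be a fixed point. By linearity, (7) applies to differences of trajectories. For these, the inner product is nonnegative by monotonicity. Hence

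$$|\mathcal Ts-s^\circ|^2\le|s-s^\circ|^2-\varepsilon_0|\mathcal Ts-s|^2.\tag{8}$$

The resolvent identity gives

$$\|\operatorname{prox}_{a'f}(w)-\operatorname{prox}_{af}(w)\|_2\le|1-a'/a|\,\|w-\operatorname{prox}_{af}(w)\|_2 .$$

Since $[R^k]_{ii}$ is positive and tends to $\pi_i$ geometrically, either version satisfies

$$|s(k+1)-\mathcal Ts(k)|\le\eta_k\big(1+|s(k)-s^\circ|\big),\qquad\sum_k\eta_k<\infty .$$

Thus $s(k)$ is bounded and these errors are summable. By (8), $|s(k)-s^\circ|$ converges for every fixed point $s^\circ$, and $\mathcal Ts(k)-s(k)\to0$. Any cluster point is therefore fixed, and taking it as $s^\circ$ proves convergence. ∎

**Lemma 2.** If $R$ is reversible and $\alpha\beta\le1-\sigma$, then Prox-FRSD satisfies (7).

*Proof.* Put $c=\alpha\beta$, $u=\alpha y\in W$, $D=I-R$ and $E=I-cD/2$. The state is $(x,u)$, the proximal input is $w=Rx-u$, and the proximal output is $x^+$. Let

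$$V=\tfrac12\langle x,Ex\rangle+\tfrac1{2c}\langle u,(D|_W)^{-1}u\rangle .$$

Using $u^+=u+cDx^+$ and self-adjointness, we obtain

$$\begin{aligned}V^+-V+\langle x^+,w-x^+\rangle&=\langle x^+,Rx\rangle-\tfrac12\langle x^+,Ex^+\rangle-\tfrac12\langle x,Ex\rangle\\&=-\tfrac14\langle x^+-x,(E+R)(x^+-x)\rangle-\tfrac14\langle x^++x,(E-R)(x^++x)\rangle .\end{aligned}$$

Since $0\preceq D\preceq(1+\sigma)I$, both $E$ and $E+R=2I-(1+c/2)D$ are positive definite. Also $E-R=(1-c/2)D$. The last line therefore controls $x^+-x$ and $D(x^++x)$, and hence the whole state increment. ∎

For RSDR, define

$$c_\sigma=2\Big(1-\sqrt{\tfrac{2\sigma}{1+\sigma}}\Big),\qquad t=1-\frac c2,\qquad \chi=\frac\sigma{1-\sigma},\qquad\varepsilon=\frac12\Big(t-c\chi-\frac{c\chi}t\Big).$$

The condition $\varepsilon>0$ reads $t^2>2\chi(1-t^2)$, which is equivalent to $c<c_\sigma$. For a state $s=(\xi,u,e)$ with $u,e\in W$, set

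$$q=\big((R-I)|_W\big)^{-1}e,\qquad a=Rq,\qquad\zeta=\xi^\perp/c,$$

$$V(s)=\frac{\|J\xi\|^2+\|u+ca\|^2}{2c}+\frac{t(1-\sigma)}2\|q\|^2+\frac{c\chi+\varepsilon t}{2c\chi^2}\|a-\zeta\|^2 .\tag{9}$$

**Lemma 3.** Let $0<c<c_\sigma$. For any $x$, put $w=\xi-u$, $X=\|x^\perp\|$, $Q=(1-\sigma)\|q\|$ and $Z=t\|\zeta\|/\chi$. Lines 2–5 of RSDR satisfy

$$V(s^+)-V(s)+\langle x,w-x\rangle\le-t\|J(x-\xi)\|^2-\frac\varepsilon2(X^2+Q^2+Z^2).\tag{10}$$

In particular, (7) holds.

*Proof.* From $e^+=Re+(R-I)x$ we get $q^+=a+x^\perp$. Consequently $\bar x^\perp=x^\perp+(R-I)q^+=a^+-a$, while $J\bar x=Jx$. Lines 4 and 5 become

$$J\xi^+=J\xi+cJ(x-\xi),\qquad (u+ca)^+=(u+ca)+cx^\perp,\qquad(a-\zeta)^+=(a-\zeta)+c\zeta .$$

Moreover,

$$w=J\xi-(u+ca)+c(a+\zeta).\tag{11}$$

Let $V_0$ be the first term of (9). Expanding squares gives

$$V_0^+-V_0+\langle x,w-x\rangle=-t\|J(x-\xi)\|^2-tX^2+c\langle x^\perp,a+\zeta\rangle .$$

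Since $\|a\|\le\chi Q$, the last term is at most

$$\frac{c\chi}2(X^2+Q^2)+\frac{c\chi}{2t}(X^2+Z^2).$$

Next, $\|q^+\|^2\le(\sigma\|q\|+X)^2\le\sigma\|q\|^2+X^2/(1-\sigma)$. So the second term of (9) increases by at most $\frac t2(X^2-Q^2)$.

Finally,

$$\|(a-\zeta)^+\|^2-\|a-\zeta\|^2=2c\big(\langle a,\zeta\rangle-t\|\zeta\|^2\big)\le c\Big(\frac{\|a\|^2}t-t\|\zeta\|^2\Big)\le\frac{c\chi^2}t(Q^2-Z^2).$$

So the third term increases by at most $(\frac{c\chi}{2t}+\frac\varepsilon2)(Q^2-Z^2)$.

In the sum of these bounds, the coefficients of $X^2,Q^2,Z^2$ are $-\varepsilon,-\varepsilon/2,-\varepsilon/2$. This proves (10). The form $V$ is positive definite, and $s^+-s$ is linear in $(J(x-\xi),x^\perp,q,\zeta)$, so (7) follows. ∎

We turn to the lower bounds. They use universality only for strongly convex quadratics with $p=4$.

**Lemma 4.** For a $(d,b)$-method, $P$ and $\Delta$ have degree at most $b$ in $\lambda$.

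*Proof.* Introduce an unknown for the output of each multiplication by $R$. Each equals $\lambda$ times a linear combination of $s$, $g$ and earlier outputs. In the enlarged system, $\lambda$ appears affinely in at most $b$ rows. The block belonging to the new unknowns is unit triangular. The matrices defining $P$ and $\Delta$ are Schur complements with respect to this block, so their determinants equal those of the enlarged matrices. ∎

Write $Y(z)\mathbf 1=y_0(z)\mathbf 1$ and $K(z)=(Y(z)|_W)^{-1}$. Here $y_0=\Delta(z,1)/P(z,1)$, which is not identically zero.

**Lemma 5.** A universal method has the following properties.

(a) The functions $y_0$ and $K$ are analytic at $z=1$ and vanish there.

(b) If $|z|>1$ and $z$ is not a pole of $Y$, there are no $a,a'\in\mathbb C^n$ for which every entry of $\bar a\circ Y(z)a+\overline{a'}\circ Y(z)a'$ is real and negative.

*Proof.* Take $f_i(x)=\pi_i(\frac12x^\top H_ix-\ell_i^\top x)$ with $H_i\succ0$, and put $H=\operatorname{diag}(H_i)$. By (5),

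$$(1-z^{-1})\hat x=T(z)\ell,\qquad T=(Y+H)^{-1}.$$

The left side is the transform of the increments of $x(k)$, which tend to zero for every $\ell$. Hence the rational matrix $T$ has no poles in $|z|\ge1$, and $T(1)\ell=\lim_kx(k)$.

For $H=I$, this gives $T(1)=J$. Part (a) follows from $T\mathbf 1=(1+y_0)^{-1}\mathbf 1$ and from $K=T(I-T)^{-1}$ on $W$.

Suppose (b) fails. The vectors $\phi_i=(a_i,a_i')$ and $\gamma_i=-((Ya)_i,(Ya')_i)$ in $\mathbb C^2$ satisfy $\phi_i^*\gamma_i>0$. Therefore

$$S_i=\frac{\gamma_i\gamma_i^*}{\phi_i^*\gamma_i}+I-\frac{\phi_i\phi_i^*}{\phi_i^*\phi_i}$$

is Hermitian positive definite, and $S_i\phi_i=\gamma_i$. The real positive definite matrix

$$H_i=\begin{bmatrix}\operatorname{Re}S_i&-\operatorname{Im}S_i\\ \operatorname{Im}S_i&\operatorname{Re}S_i\end{bmatrix}$$

maps $(\phi_i,-\mathrm i\phi_i)$ to $(\gamma_i,-\mathrm i\gamma_i)$. Thus $Y(z)+H$ is singular and $T$ has a pole at $z$, a contradiction. ∎

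**Lemma 6.** For a universal method, $Y|_W$ has a simple pole at $1$, and its residue $N$ is self-adjoint and positive definite.

*Proof.* By Lemma 5(a), there are integers $j,l\ge1$ such that

$$y_0(z)=c_0(z-1)^j+\cdots,\qquad Y(z)|_W=N_0(z-1)^{-l}+\cdots,$$

with $c_0$ and $N_0$ real and nonzero. We have $c_0>0$. Otherwise $a=\mathbf 1$ and $a'=0$ would violate Lemma 5(b) at a real $z$ slightly above $1$.

Let $v$ in the complexification $W_{\mathbb C}$ satisfy $\gamma:=\langle v,N_0v\rangle\ne0$. Conjugating $v$ if necessary, write $\gamma=|\gamma|e^{-\mathrm i\psi}$ with $\psi\in[0,\pi]$. Fix $\theta\in[0,\pi/2)$. For $\tau,\rho>0$ and $\eta\in W_{\mathbb C}$, set

$$z=1+\tau e^{\mathrm i\theta},\qquad a=\mathbf 1+\tau^jK(z)\eta,\qquad a'=\sqrt{\rho\,\tau^{j+l}}\;v .$$

For real $h$, define

$$\begin{aligned}\Phi(\tau;\eta,\rho,h)&=\tau^{-j}\big(\bar a\circ Ya+\overline{a'}\circ Ya'\big)+h\mathbf 1\\&=\bar a\circ\big(\tau^{-j}y_0(z)\mathbf 1+\eta\big)+\rho\,\bar v\circ\big(\tau^lY(z)v\big)+h\mathbf 1 .\end{aligned}$$

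By Lemma 5(b), $\Phi$ has no zero with $\rho,h>0$ and small $\tau>0$. It extends smoothly through $\tau=0$, where

$$\Phi(0;\eta,\rho,h)=(c_0e^{\mathrm ij\theta}+h)\mathbf 1+\eta+\rho e^{-\mathrm il\theta}\,\bar v\circ N_0v .$$

Taking the $\boldsymbol\pi$-mean shows that this vanishes for a suitable $\eta$ exactly when

$$c_0e^{\mathrm ij\theta}+\rho|\gamma|e^{-\mathrm i(\psi+l\theta)}+h=0.\tag{12}$$

Suppose $\psi<\pi$, and suppose $\psi>0$ or $j+l>2$. Then $(\pi-\psi)/(j+l)$ lies in $(0,\pi/2)$. Choose $\theta$ slightly larger than this number. The angles $\theta_1=j\theta$ and $\theta_2=\psi+l\theta$ lie in $(0,\pi)$, and their sum exceeds $\pi$. Equation (12) has the solution

$$\rho=\frac{c_0\sin\theta_1}{|\gamma|\sin\theta_2}>0,\qquad h=-\frac{c_0\sin(\theta_1+\theta_2)}{\sin\theta_2}>0 .$$

Since $\sin\theta_2\neq0$, the map $\Phi(0;\cdot)$ is a real-affine bijection from $W_{\mathbb C}\times\mathbb R^2$ to $\mathbb C^n$. The implicit function theorem continues this zero to small $\tau>0$, a contradiction.

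Hence $\langle v,N_0v\rangle$ is always real, so $N_0$ is self-adjoint. Moreover, $j=l=1$ if $N_0$ has a positive eigenvalue.

Suppose $N_0$ has a negative eigenvalue, with real eigenvector $v$. Take $\theta=0$ and $h=1$. Then $\Phi(0;\cdot)$ is an affine bijection from $W\times\mathbb R$ to $\mathbb R^n$, and its zero has $\rho=(c_0+1)/|\gamma|>0$. The implicit function theorem gives the same contradiction.

Thus $N_0\succeq0$, $l=1$ and $N=N_0$. Finally, $YK=I$ on $W$ gives $NK'(1)=I$, so $N$ is invertible. ∎

Let $m(R)\le n-1$ be the degree of the minimal polynomial of $R|_W$.

**Lemma 7.** Suppose $b<m(R)$. Then no $(1,b)$-method is universal. If a $(2,b)$-method is universal, there are real polynomials $\delta,\omega$ of degree at most $b$ with

$$\delta(1)=0,\qquad\omega(1)\ne0,\qquad\delta(R)=N\omega(R)\ \text{ on }W.\tag{13}$$

*Proof.* For a universal method, $P(z,R)=K(z)\Delta(z,R)$ on $W$, so $P(1,R)|_W=0$ by Lemma 5(a). By Lemma 4 and $b<m(R)$, the polynomial $P(1,\lambda)$ vanishes identically. Since $y_0(1)=0$, the order of $\Delta(z,1)$ at $z=1$ exceeds that of $P(z,1)$. It is therefore at least two, which excludes $d=1$.

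For $d=2$, write $P=\alpha(z-1)(z-r(\lambda))$ with $\deg r\le b$. The same comparison of orders forces $\Delta(z,1)=(z-1)^2$ and $r(1)\ne1$. Let $z\to1$ in $\Delta(z,R)=Y(z)P(z,R)$ on $W$, using Lemma 6. This gives (13) with $\delta=\Delta(1,\cdot)$ and $\omega=\alpha(1-r)$. ∎

**Lemma 8.** Suppose $\mathcal G$ has a simple directed cycle of length at least three. Almost every $R$ satisfying Assumption 1 has the following two properties:

- its eigenvalues are distinct;
- $\varphi(R)$ is not self-adjoint for any real polynomial with $1\le\deg\varphi\le n-2$.

*Proof.* Put $\Pi=\operatorname{diag}(\boldsymbol\pi)$. The second property says that the matrices $\Pi R^j-(\Pi R^j)^\top$, $1\le j\le n-2$, are linearly independent. Both properties thus express the nonvanishing of rational functions of $R$, and one example suffices.

Call $L$ a *balanced Laplacian* if it is irreducible, has nonpositive off-diagonal entries, and has zero row and column sums. For any positive vector $\boldsymbol\pi$, call $(L,\boldsymbol\pi)$ *good* if $\Pi^{-1}L$ has the two properties. For fixed $L$, if one $\boldsymbol\pi$ is good, then almost all are.

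Summing directed cycles gives a balanced Laplacian with the pattern of $\mathcal G$. Adding a cycle of length at least three, if necessary, makes it nonsymmetric. A good pair then gives the example $R=I-\vartheta\Pi^{-1}L$ for small $\vartheta>0$. It remains to prove the following claim.

*If $n=2$, or if $L$ is nonsymmetric, a good $\boldsymbol\pi$ exists.*

*Reformulation.* Suppose the eigenvalues are distinct. Form a graph $\Gamma$ on the nonzero eigenvalues, joining two when their eigenvectors satisfy $u^\top\Pi u'\ne0$, without conjugation. Each of these eigenvectors satisfies $\mathbf 1^\top\Pi u=0$. Hence $\Pi\varphi(\Pi^{-1}L)$ is symmetric exactly when $\varphi$ is constant on each component of $\Gamma$. By interpolation at the $n-1$ nonzero eigenvalues, followed by taking real and imaginary parts of coefficients, the pair is good exactly when $\Gamma$ is connected.

*Removing a vertex.* We use induction on $n$. The case $n=2$ is immediate. For $n\ge3$, let $L'$ be the Schur complement obtained by eliminating a vertex $v$. It is again a balanced Laplacian. If $n=3$, any $v$ will do.

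If $n\ge4$, we choose $v$ so that $L'$ is nonsymmetric. On zero-sum vectors, define $\mathcal B(a,a')=a^\top x$, where $Lx=a'$. This form is symmetric exactly when $L$ is. So it is asymmetric on some pair $\mathbf e_i-\mathbf e_n$, $\mathbf e_j-\mathbf e_n$ of differences of unit vectors. Eliminating any $v\notin\{i,j,n\}$ preserves these values of $\mathcal B$.

*Restoring the vertex.* For $y\in\mathbb R^{n-1}$, let $u(y)$ solve

$$u_v=1,\qquad(Lu)_i=y_iu_i\quad(i\ne v).$$

This is a rational function of $y$. It is defined at $0$, because proper principal submatrices of $L$ are nonsingular, and $u(0)=\mathbf 1$. Every $u$ near $\mathbf 1$ with $u_v=1$ occurs, with $y_i=(Lu)_i/u_i$. These vectors span $\mathbb R^n$, so $(L-L^\top)u(y)$ is not identically zero.

By induction, choose $\boldsymbol\pi'$ that is good for $L'$ and has $(L-L^\top)u(\boldsymbol\pi')\ne0$. For all large $\tau$, the vector $u=u(\tau\boldsymbol\pi')$ then satisfies $Lu\ne L^\top u$. Also $u\to\mathbf e_v$ as $\tau\to\infty$. Extend $\boldsymbol\pi'$ by $\pi_v=(Lu)_v/\tau$. This number is positive for large $\tau$ and tends to zero, and $Lu=\tau\Pi u$.

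At $\pi_v=0$,

$$\det(s\Pi-L)=-L_{vv}\det(s\Pi'-L').$$

Its $n-1$ roots are simple, and their null vectors restrict to eigenvectors of the reduced pair. These roots and vectors vary continuously with $\pi_v$. For large $\tau$, the bounded nonzero eigenvalues therefore form a connected subgraph of $\Gamma$, and $\tau$ is the only other vertex.

If $\tau$ were isolated, $u^\top(L-\tau\Pi)$ would annihilate every eigenvector. This would give $L^\top u=\tau\Pi u=Lu$, which is false. Hence $\Gamma$ is connected. ∎

We can now state and prove the theorems.

**Theorem 1.** If $R$ is reversible and $\alpha\beta\le1-\sigma$, Prox-FRSD and its online version converge to a common minimizer of (1). If $R$ is not reversible, then for every $\alpha,\beta>0$, Prox-FRSD fails on some strongly convex quadratic problem with $p=4$.

*Proof.* The fixed points of (4) with $y\in W$ are exactly the states with $x$ in consensus and $y=-g$, where $\pi_ig_i\in\partial f_i(x_i)$. They exist by Assumption 2, and their outputs solve (1). Lemmas 1 and 2 give the first statement. The second follows from Lemma 6, since $N=\beta(I-R)|_W$. ∎

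**Remark 2.** Lemma 6 also gives the entry for proximal Xi-row in Table 1. On $W$, the eigenvalues of $I-R$ have positive real part, so $I-R$ is the principal square root of $(I-R)^2$. It is therefore self-adjoint whenever $(I-R)^2$ is self-adjoint and positive definite.

**Theorem 2.** Let $\alpha>0$ and $0<c<c_\sigma$.

(a) RSDR and its online version converge to a common minimizer of (1).

For the rates below, suppose that the exact $\pi_i$ are used.

(b) Let $\xi(0)=0$ and $\tilde x=\frac1k\sum_{j<k}x(j)$. For any $G\ge\|g^\star\|$,

$$\max\Big\{\Big|\sum_i\big(f_i(\tilde x_i)-f_i(x^\star)\big)\Big|,\ G\|\tilde x^\perp\|\Big\}\le\frac{\|x^\star\|_2^2+4\alpha^2G^2}{2\alpha ck}.$$

(c) Suppose each $f_i/\pi_i$ is $\mu$-strongly convex and $L$-smooth. Take $\sigma\ge\frac12$, $c=(1-\sigma)/4$ and $\alpha=1/\sqrt{\mu L}$. Then the iterates converge linearly with factor at most $1-c_1(1-\sigma)\sqrt{\mu/L}$, where $c_1>0$ is an absolute constant.

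*Proof.* (a) At a fixed point, line 4 gives $\bar x=x$. Then $e=0$, $Rx=x$, $\xi=x$ and $\alpha g=-u\in W$, so $x$ is an optimal consensus vector. Conversely, $(\mathbf 1x^\star,-\alpha g^\star,0)$ is a fixed point. Apply Lemmas 1 and 3.

(b) Let $F(x)=\sum_i(f_i(x_i)-f_i(x^\star))$. For any $g^\circ\in W$, the state $s^\circ=(\mathbf 1x^\star,-\alpha g^\circ,0)$ is stationary for lines 2–5 with input $\mathbf 1x^\star$. By convexity, and by (10) applied to differences,

$$\alpha\big(F(x(j))-\langle g^\circ,x(j)\rangle\big)\le\alpha\langle x(j)-\mathbf 1x^\star,g(j)-g^\circ\rangle\le V(s(j)-s^\circ)-V(s(j+1)-s^\circ).$$

We have $V(s(0)-s^\circ)=(\|x^\star\|_2^2+\alpha^2\|g^\circ\|^2)/(2c)$. Sum over $j<k$, use Jensen's inequality, and maximize over $\|g^\circ\|\le2G$. This shows that $F(\tilde x)+2G\|\tilde x^\perp\|$ is at most the stated bound. Since $F(\tilde x)\ge\langle g^\star,\tilde x\rangle\ge-G\|\tilde x^\perp\|$, both estimates follow.

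(c) Here $t\ge15/16$, $c\chi\le1/4$ and $1/5\le\varepsilon\le1/2$. Let all variables denote differences from the fixed point. By (11), $w=x+\alpha g$, $\|a\|\le\chi Q$ and $\|\zeta\|=\chi Z/t$, there is an absolute constant $C_1$ with

$$cV\le C_1\big(\|x\|^2+\alpha^2\|g\|^2+Q^2+Z^2\big).$$

The standard inequality $(\mu+L)\langle x,g\rangle\ge\mu L\|x\|^2+\|g\|^2$ gives

$$\alpha\langle x,g\rangle\ge\tfrac12\sqrt{\mu/L}\,\big(\|x\|^2+\alpha^2\|g\|^2\big).$$

By (10), $V^+\le\big(1-\frac{c}{10C_1}\sqrt{\mu/L}\big)V$. ∎

**Remark 3.** Part (a) uses only monotonicity and the resolvent identity. It therefore holds for any sum of maximal monotone operators on $\mathbb R^p$ that has a zero.

**Theorem 3.**

(a) $M(R,b)=1$ if and only if $b\ge m(R)$.

(b) Formula (2) holds for every $R$.

(c) Suppose $\mathcal G$ has a simple directed cycle of length at least three. For almost every $R$ on $\mathcal G$, we have $M(R,b)=3$ for $1\le b\le n-2$, and $M(R,b)=1$ for $b\ge n-1$.

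The graphs excluded in (c) are the trees with two-way links, on which every $R$ is reversible.

*Proof.* (a) Necessity is in Lemma 7. Conversely, let $\varphi$ be the minimal polynomial of $R|_W$. Then $J=\varphi(R)/\varphi(1)$ can be applied with $m(R)$ broadcasts. RSDR with $J$ in place of $R$, with $c=1$ and $\xi(0)=0$, reduces to

$$w^+=w+J(2x-w)-x.$$

This stores one vector and is universal by Theorem 2(a), applied with a small $\sigma$.

(b) The first case of (2) is the case $m(R)=1$. In the other cases, (a) gives $M(R,1)\ge2$. Theorem 1 settles the reversible case, and Theorem 2 gives $M(R,1)\le3$ always.

It remains to show that $R$ is reversible whenever $m(R)\ge2$ and a universal $(2,1)$-method exists. In (13), write $\delta=\delta_1(1-\lambda)$ and $\omega=\omega_0+\omega_1(1-\lambda)$, where $\omega_0\ne0$. On $W$,

$$(\delta_1I-\omega_1N)(I-R)=\omega_0N .$$

By Lemma 6, the right side is invertible. Hence $(I-R)|_W=\omega_0(\delta_1I-\omega_1N)^{-1}N$, which is self-adjoint. So $R$ is reversible.

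(c) Take $R$ as in Lemma 8. Then $m(R)=n-1$, and (a) covers $b\ge n-1$. Suppose a universal $(2,b)$-method exists with $b\le n-2$.

By (5), $N$ is a real polynomial in $R|_W$. Write $N=\varphi(R)|_W$ with $\deg\varphi\le n-2$. By Lemma 6, $\varphi(R)$ is self-adjoint, so Lemma 8 makes $\varphi$ a constant $\beta$. This constant is nonzero because $N$ is invertible.

By (13), $\delta-\beta\omega$ annihilates $R|_W$. Its degree is less than $m(R)$, so it is the zero polynomial. But its value at $1$ is $-\beta\omega(1)\ne0$. Thus $M(R,b)\ge3$, and RSDR gives equality. ∎

## 4 Numerical Examples

Both examples are solved in closed form.

### 4.1 Feasibility over a directed ring

Let $n\ge3$ and $r_{jj}=r_{j,j+1}=\frac12$, with indices modulo $n$. Put $\omega=e^{2\pi\mathrm i/n}$ and identify $\mathbb R^4$ with $\mathbb C^2$. For $0<\eta<1$, let $f_j$ be the indicator of the complex line spanned by

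$$d_j=\big(\sqrt{1-\eta},\ \sqrt\eta\,\omega^j\big).$$

The only common point is $0$. The proximal maps are projections, so the online and exact versions coincide.

Start Prox-FRSD from $x_j(0)=d_j$. Then $x_j(k)=a_kd_j$ and $y_j(k)=b_k(0,\sqrt\eta\,\omega^j)$. With $\nu=(1-\omega)/2$,

$$a_{k+1}=a_k-\eta(\nu a_k+\alpha b_k),\qquad b_{k+1}=b_k+\beta\nu a_{k+1}.$$

The characteristic polynomial is

$$(z-1)^2+\eta\nu\big((1+\alpha\beta)z-1\big)=z^2+p_1z+p_0,\qquad|p_0|<1 .$$

By the Schur–Cohn test, one root lies inside the unit circle and one outside when $|p_1-p_0\bar p_1|>1-|p_0|^2$. With $S=\sin^2(\pi/n)=|\nu|^2=\operatorname{Re}\nu$, this condition becomes

$$\alpha\beta>\frac{2\eta(2-\eta)S}{\eta^2S+4(1-S)} .\tag{14}$$

The initial vector $(1,0)$ is not an eigenvector, so the iterates then grow exponentially. For any $\alpha,\beta>0$, condition (14) holds once $\eta$ is small.

For $n=10$ and $\eta=\frac12$, the threshold is about $0.0393$. The value $\alpha\beta=0.05$, which worked well in the smooth experiments of [1], therefore diverges here. On this ring we may take $\sigma=\cos(\pi/10)$, so $c_\sigma>0.025$. RSDR with $c=0.025$ converges for every $\eta$ and $\alpha$.

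### 4.2 Sharpness of the relaxation bound

Take two agents with $r_{11}=r_{22}=(1-\sigma)/2$, so that $R|_W=-\sigma$. At $z=-1$ and $\lambda=-\sigma$, formula (6) gives

$$\alpha Y=t-c\chi(1+1/t)=2\varepsilon .$$

For $c_\sigma<c<2$, this is negative. Then $a=(1,-1)$ and $a'=0$ violate Lemma 5(b) at a real $z$ slightly below $-1$. So $c_\sigma$ in Theorem 2 cannot be replaced by any larger function of $\sigma$.

## 5 Conclusion

The budget of FRSD, two stored vectors and one broadcast, extends to general convex objectives exactly on reversible networks. The obstruction is that a universal proximal method must have a self-adjoint dual step-size matrix. One more stored vector removes it on every strongly connected digraph, with no additional broadcast. For generic weights on graphs other than trees, avoiding that vector takes $n-1$ broadcasts per iteration.

The lower bounds apply to the methods of Definition 1. Whether agent-dependent or time-varying coefficients can save the third vector remains open.
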